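# Optimality of Successive Decoding Among Iterative Receivers in $K$-User Gaussian Interference Channels with Randomly Rotated Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real $K$-user Gaussian interference channel is studied in which each transmitter uses an arbitrary code followed by an independent, uniformly random rotation. The receivers know all the codes and have unlimited computing power, but they access the rotations only through matrix–vector products, as iterative multiuser receivers do. It is proven that, with $o(n)$ products at block length $n$, the capacity region is the region of Gaussian superposition coding with greedy successive decoding. A bounded number of products approaches every point of this region, and every point outside it requires $\Omega(n)$ products, whatever the codes. For codes which achieve the point-to-point capacity, the max-min rate is that of decoding the users in decreasing order of received power. In a family of channels with very strong interference, the max-min rate of all codes and all such receivers is below the Shannon limit by a factor which is asymptotically at least $K-1$.

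## I. Introduction

A receiver in a shared band can often gain by decoding its interference. Since a joint search over several codebooks is expensive, practical receivers process one code at a time and pass the results from one decoder to the next. Successive decoding is the simplest receiver of this kind. A basic question is how much can be gained over it by soft information, by more iterations, and by codes designed for the iterations.

In [1], Maddah-Ali, Mahdavi-Doost, and Khandani show that a greedy rule, run separately at each receiver, maximizes the minimum rate over all decoding orders. With one receiver, splitting the users into layers allows successive decoding to achieve the capacity region [2]. With several receivers, layered successive decoding can fall short of joint decoding [3]–[5]. In [5], this loss is removed for two users by staggering the codewords in time in a coordinated way.

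Iterative receivers [6] have been studied as another remedy. In [7], it is shown that capacity-achieving codes give no extrinsic information below their threshold. In [8], codes which are suboptimal on a point-to-point channel are shown to be useful for soft cancellation of interference. The relation between mutual information and minimum mean-square error (MMSE) [9] expresses the rate of a code as an area [10], and superposition codes are known to be extremal for the MMSE curve [11]. In [12], [13], codes are matched to an iterative detector in order to approach the capacity at a single receiver. These works analyze particular receivers, or properties of a single code.

Lower bounds for classes of iterative algorithms are known in statistical estimation. In [14], approximate message passing is shown to be optimal among first-order methods, for signals with i.i.d. entries, entrywise Lipschitz updates, and a fixed number of iterations. In [15], its trajectory in spiked models is followed for a nearly linear number of iterations. Lower bounds on the number of adaptive matrix–vector products are proven in [16], [17] for eigenvector computation and linear regression. These results do not cover an arbitrary codebook processed by an arbitrary decoder.

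In this paper, we optimize over the codes and the receivers together. Each user rotates its whole codeword by an independent Haar-distributed orthogonal matrix, the type of randomness on which orthogonal and vector approximate message passing rely [18], [19]. A receiver is charged only for applying a rotation or its inverse to a vector. We prove that $o(n)$ such operations achieve exactly the closure of the rate region of layered successive decoding. The main step shows that no such receiver passes a strict obstruction in the usual signal-to-noise ratio (SNR) recursion. It uses the conditioning method of [19], [20] and a comparison with independent Gaussian observations. The conversion of MMSE curves into layers follows the idea of [10]–[12].

The model matters for the conclusion. Independent rotations exclude time sharing within a block, the staggering of [5], and lattice alignment. A receiver which reads the entire matrices uses a linear number of products, and is not subject to the bound.

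## II. Problem Formulation

Let $E=\{1,\ldots,K\}$. All logarithms are natural. In a block of length $n$, receiver $j$ observes

$$y_j=\sum_{k\in E}\sqrt{g_{j,k}}\,x_k+z_j\in\mathbb R^n, \tag{1}$$

where $g_{j,k}\ge0$, $g_{j,j}>0$, and $z_j\sim\mathcal N(0,I)$.

The code of user $k$ is any list of $\lceil e^{nR_k}\rceil$ vectors of squared norm at most $nP_k$, where $P_k>0$. Let $c_k$ be the codeword of a uniformly chosen message. The user transmits $x_k=O_kc_k$, where $O_k$ is Haar distributed on the orthogonal group and is drawn afresh for the block. The messages, the rotations, and the noise are independent, and all probabilities are taken over them.

**Definition 1** *A receiver with $t$ products is any measurable, possibly randomized, algorithm which knows the gains, all the codes, and its own channel output. At most $t$ times, it adaptively chooses $k\in E$ and $w\in\mathbb R^n$, and obtains exactly either $O_kw$ or $O_k^Tw$. It then estimates the message of its designated transmitter.*

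One visit to a single-user decoder takes two products, one to undo the rotation and one to rotate the result back. The decoder may return a hard decision, a posterior mean, or any other vector. Hence, every receiver which visits each decoder $o(n)$ times uses $o(n)$ products.

**Definition 2** *An $L$-layer scheme gives each user $k$ a set of $L$ layers with nonnegative rates and with nonnegative powers summing to at most $P_k$. Each receiver has an ordered list of layers which includes all the layers of its designated transmitter. Each listed layer must have rate at most $\frac12\log(1+\mathrm{SINR})$, where the earlier layers in the list are removed and all other layers are counted as noise. The set $\mathcal R_L$ consists of the vectors $R\ge0$ such that, in some $L$-layer scheme, each $R_k$ is at most the total rate of the layers of user $k$. The closure of $\bigcup_L\mathcal R_L$ is denoted by $\mathcal R$.*

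Note that $\mathcal R_L$ is compact. If the uncancelled powers of the users are $u=(u_1,\ldots,u_K)$, the SNR per unit power of user $k$ at receiver $j$ is

$$S_{j,k}(u)=\frac{g_{j,k}}{1+\sum_{l\ne k}g_{j,l}u_l}. \tag{2}$$

Our objective is to determine the rate vectors, and in particular the max-min rate, achievable by arbitrary codes and receivers with $o(n)$ products.

## III. Preliminaries

In this section, we associate a curve with an arbitrary code. Let $c$ be a uniformly chosen codeword, with $\|c\|^2\le nP$, and let $r_\gamma=\sqrt\gamma\,c+z$, where $z\sim\mathcal N(0,I)$. Define

$$\iota_\gamma=\log\frac{p(r_\gamma|c)}{p(r_\gamma)},\qquad m^{(n)}(\gamma)=\frac1n\,\mathbb E\big\|c-\mathbb E[c|r_\gamma]\big\|^2.$$

The function $m^{(n)}$ is nonincreasing and at most $P$. It is proven in [9] that

$$\frac1n\,\mathbb E\,\iota_\gamma=\frac12\int_0^\gamma m^{(n)}(s)\,ds. \tag{3}$$

Recall that independent observations of $c$ at several SNRs are equivalent to one observation at their sum.

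**Definition 3** *A sequence of codes, indexed by an infinite set of lengths, is regular with power $p$ and curve $m$ if the following hold:*

1. *$\|c\|^2/n\to p$ uniformly over the codewords.*
2. *$m^{(n)}(\gamma)\to m(\gamma)$ for every $\gamma\ge0$.*
3. *For every rational $\gamma>0$ and every $\eta>0$, the probability that $|\iota_\gamma-n\Phi(\gamma)|>\eta n$ is exponentially small in $n$, where $\Phi(\gamma)=\frac12\int_0^\gamma m$.*

The first lemma shows that regularity can always be arranged.

**Lemma 1** *Consider any $K$ sequences of codes, and events $\mathcal S_n$ of probability at least $\epsilon>0$ for infinitely many $n$. Along a subsequence, there are regular subcodes, each containing at least a fraction $n^{-2}$ of its code, such that $\mathcal S_n$ has probability at least $\epsilon/2$ given that all messages lie in these subcodes.*

*Proof:* Consider one code. With $c'$ an independent codeword,

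$$\iota_\gamma=-\log\mathbb E_{c'}\exp\Big(\sqrt\gamma\,\langle z,c'-c\rangle-\frac\gamma2\|c'-c\|^2\Big).$$

This function of $z$ is $2\sqrt{\gamma Pn}$-Lipschitz. By Gaussian concentration, it deviates from $\mathbb E[\iota_\gamma|c]$ by more than $\eta n$ with probability at most $2e^{-\eta^2n/(8\gamma P)}$. By Jensen's inequality, $0\le\mathbb E[\iota_\gamma|c]\le2\gamma Pn$.

Enumerate the positive rationals. Sort the messages into classes according to $\|c\|^2/n$ and the values $\mathbb E[\iota_\gamma|c]/n$ at the first $\ell$ rationals, all rounded to multiples of $1/\ell$. Let $\ell\to\infty$ so slowly that there are at most $n$ classes. The classes of probability less than $n^{-2}$ have total probability at most $1/n$. Therefore, we can choose one of the other classes for each user so that $\mathcal S_n$ has conditional probability at least $\epsilon/2$.

Let $p'$ and $\iota'_\gamma$ be the output density and the information density of a chosen class, and draw $c$ from this class. We have $p'\le n^2p$ and $\iota'_\gamma=\iota_\gamma-\log(p'/p)$. Hence,

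$$\iota'_\gamma\ge\iota_\gamma-2\log n,\qquad \Pr(\iota'_\gamma>\iota_\gamma+\eta n)\le e^{-\eta n},\qquad 0\le\mathbb E\iota_\gamma-\mathbb E\iota'_\gamma\le2\log n.$$

Thus $\iota'_\gamma/n$ concentrates exponentially about its mean for each rational $\gamma$. By Helly's selection theorem, the MMSE functions of the chosen classes converge pointwise along a subsequence, on which we may also assume that the powers converge. Equation (3) and bounded convergence identify the limit of the mean as $\Phi(\gamma)$. ∎

**Lemma 2** *A regular sequence of asymptotic rate $R$ has the following properties.*

*(a) The function $v(\gamma)=m(\gamma)/(1-\gamma m(\gamma))$ is well defined and nonincreasing, and $0\le v\le p$. Equivalently,*

$$m(\gamma)=\frac{v(\gamma)}{1+\gamma v(\gamma)}. \tag{4}$$

*(b) If the message can be decoded from $r_\gamma$ with probability bounded away from zero, then $R\le\Phi(\gamma)$.*

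*(c) Let $0\le\gamma<\gamma'$, $0\le e<m(\gamma')$, and $t=o(n)$. There is $\kappa>0$ such that, for all large $n$, every subspace $V$ of dimension at most $t$ which is generated from $r_\gamma$ and independent randomness satisfies*

$$\Pr\big(\operatorname{dist}^2(c,V)\le ne\big)\le \exp(-\kappa n).$$

*Proof:* (a) Combine $\mathbb E[c|r_\gamma]$ linearly with a fresh observation at SNR $\Delta$. This gives $m(\gamma+\Delta)\le m(\gamma)/(1+\Delta m(\gamma))$. Hence, $1/m(\gamma)-\gamma$ is nondecreasing and at least $1/m(0)\ge1/p$, with the convention $1/0=\infty$.

(b) For any decoder and any $\theta$, the success probability is at most $\Pr(\iota_\gamma>n\theta)+\exp(n(\theta-R)+o(n))$. This proves the claim for positive rational $\gamma$. The general case follows by increasing $\gamma$ slightly, since $\Phi$ is continuous.

(c) By shrinking the interval $[\gamma,\gamma']$, we may assume that its endpoints are positive rationals. Put $\Delta=\gamma'-\gamma$ and fix $e'\in(e,m(\gamma'))$. Let $\hat c$ be any estimate generated from $r_\gamma$, and let $r'=\sqrt\Delta\,c+z'$ be a fresh observation. Put

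$$J=\log\frac{p(r'|c)}{p(r'|r_\gamma)}=\iota_{\gamma'}-\iota_\gamma .$$

Since $\Phi(\gamma')-\Phi(\gamma)\ge\Delta m(\gamma')/2$, regularity gives

$$J\ge n\Delta m(\gamma')/2-\eta n \tag{5}$$

except with exponentially small probability.

Let $\psi$ be the density of $\mathcal N(\sqrt\Delta\,\hat c,(1+\Delta e')I)$. The ratio $\psi(r')/p(r'|r_\gamma)$ has mean one. Therefore, except with probability $\exp(-\eta n)$,

$$J\le\frac n2\log(1+\Delta e')+\frac{\|\sqrt\Delta(c-\hat c)+z'\|^2}{2(1+\Delta e')}-\frac{\|z'\|^2}{2}+\eta n .$$

The noise $z'$ is independent of $(c,\hat c)$. On the event $\|c-\hat c\|^2\le ne'$, the right-hand side is therefore at most $n\Delta e'/2+2\eta n$, except with exponentially small probability. For small $\eta$, this contradicts (5). Thus $\Pr(\|c-\hat c\|^2\le ne')$ is exponentially small, uniformly over the estimates.

Finally, the ball of radius $\sqrt{nP}$ in $V$ has a $\sqrt{n(e'-e)}$-net of size $\exp(O(t))$. Choose $\hat c$ uniformly from this net. If $\operatorname{dist}^2(c,V)\le ne$, then $\|c-\hat c\|^2\le ne'$ with conditional probability at least $\exp(-O(t))$. Since $t=o(n)$, the claim follows. ∎

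We call $v$ the *profile* of the code. It plays the role of the power which remains uncancelled after the code is observed at SNR $\gamma$.

**Definition 4** *Given profiles $v_1,\ldots,v_K$, a trap at receiver $j$ consists of a set $U\subset E$ containing $j$, and numbers $\gamma_k$, $k\in U$, with the following property. If $u_k=v_k(\gamma_k)$ for $k\in U$ and $u_k=0$ otherwise, then*

$$u_k>0\quad\text{and}\quad S_{j,k}(u)<\gamma_k\qquad\text{for all }k\in U. \tag{6}$$

## IV. Algorithm

In this section, we replace regular codes by layered codes with the same profiles, up to discretization. The layers of a user depend only on its own profile and direct gain. As in [1], each receiver selects its order greedily, without regard to the other receivers.

**Algorithm I**

The input consists of profiles $v_1,\ldots,v_K$ and an integer $L$. Put $h_k=g_{k,k}/L$ and $v_{k,i}=v_k(ih_k)$. For $i=1,\ldots,L$, give layer $i$ of user $k$ the power $v_{k,i}-v_{k,i+1}$ and the rate

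$$\rho_{k,i}=\frac12\log\frac{1+ih_kv_{k,i}}{1+ih_kv_{k,i+1}}. \tag{7}$$

Then, at each receiver $j$:

1) Set $i_k=1$ for all $k\in E$.
2) Set $u_k=v_{k,i_k}$ for all $k\in E$.
3) If some $k$ has $i_k\le L$ and $S_{j,k}(u)\ge i_kh_k$, append layer $i_k$ of this user to the list, increase $i_k$ by one, and return to Step 2. Otherwise, stop.

The main result states that schemes of this form are optimal.

**Theorem 1** *Consider the channel (1) with independently Haar-rotated codes.*

*(i) If $R\in\mathcal R$ and $\epsilon>0$, the rates $(R_k-\epsilon)^+$ are achievable with vanishing error probability and a number of products which does not grow with $n$.*

*(ii) If $R\notin\mathcal R$ and $\epsilon>0$, there is $\delta>0$ such that the following holds for all large $n$. For any codes of rates $R$ and any receivers with at most $\delta n$ products each, the probability that all receivers decode correctly is less than $\epsilon$.*

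*(iii) If $R\in\mathcal R$, the vector with entries $\big(R_k-g_{k,k}P_k/(2L)\big)^+$ belongs to $\mathcal R_L$ for every $L$.*

In particular, the max-min rate with $o(n)$ products is $\max_{R\in\mathcal R}\min_kR_k$. Part (iii) approximates it to any accuracy by a finite-dimensional optimization. The order $n$ in part (ii) cannot be increased in general, because $Kn$ products reveal all the rotations and permit joint decoding (see Section IV-B).

The converse rests on the following theorem.

**Theorem 2** *Suppose that the codes are regular and that their profiles have a trap at receiver $j$. If this receiver uses $o(n)$ products, its probability of correct decoding tends to zero.*

*Proof:* Reveal the messages and rotations of the users outside $U$. Their signals can then be subtracted, and these variables become part of the internal randomness of the receiver. We may thus assume that $U=E$.

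Write $y=y_j$, $S_k=S_{j,k}$, and $a=(\sqrt{g_{j,k}})_{k\in E}$. Let $X$ be the matrix with columns $x_1,\ldots,x_K$, and let $p_k\ge u_k>0$ be the power of code $k$. By (6), we can fix $\eta>0$ such that

$$\bar u_k=(1/u_k+3\eta)^{-1}\quad\text{satisfies}\quad S_k(\bar u)+3\eta\le\gamma_k\quad\text{for all }k. \tag{8}$$

Put $B=1+\|a\|^2+\max_k1/\bar u_k$. The letter $C$ denotes positive constants which depend on neither $n$ nor the step of the receiver.

**Step 1.** *A normal form for the receiver:* Introduce a silent user $0$ with an independent Haar matrix $O_0$. Replacing $O_k$ by $O_0^TO_k$ and $y$ by $O_0^Ty$ does not change their joint law with the messages. We run the receiver on this modified instance, by means of the following process.

At step $0$, set $q_0=y/\|y\|$. The receiver is given $\|y\|$ and the vectors $w_{l,0}=O_l^Tq_0$, $0\le l\le K$. Let $V_{l,i}$ be the span of $w_{l,0},\ldots,w_{l,i}$, with $V_{l,-1}=\{0\}$. At step $i\ge1$, the receiver chooses $k_i\in\{0,\ldots,K\}$ and a unit vector $w\perp V_{k_i,i-1}$. We set $q_i=O_{k_i}w$ and give the receiver

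$$w_{l,i}=O_l^Tq_i,\qquad 0\le l\le K .$$

Step $i$ is called an *own* step for user $k_i$ and a *foreign* step for all the others. Step $0$ is foreign for everyone. The vectors $q_i$ are orthonormal.

The receiver knows $O_0^Ty=\|y\|w_{0,0}$. By linearity, one step computes $O_l^TO_kw$ for any given $w$, so one step simulates one product. We add a final step which places the decoded codeword in the space of user $j$. The process then ends at a step $t=o(n)$, and correct decoding implies

$$c_j\in V_{j,t}. \tag{9}$$

Let $\mathcal F_i$ be generated by the codewords, $X$, $y$, the internal randomness, and all $q_s$ and $w_{l,s}$ with $s\le i$. Given $\mathcal F_i$, the rotations are independent, and each is uniform subject to $O_lw_{l,s}=q_s$ for $s\le i$ and, if $l\ne0$, to $O_lc_l=x_l$. This follows by induction, since each new vector is the image of a known vector under a single $O_l$ or $O_l^T$.

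**Step 2.** *The Gram matrix of the residual signals:* Define

$$\xi_i=\frac{X^Tq_i}{\sqrt n},\qquad \Sigma_i=\frac{X^TX}{n}-\sum_{s=0}^i\xi_s\xi_s^T,\qquad e_{l,i}=(\Sigma_i)_{l,l}=\frac{\operatorname{dist}^2(c_l,V_{l,i})}{n}.$$

For $l\in E$, split the nondecreasing quantity $1/e_{l,i}$ as

$$1/e_{l,i}=d_{l,i}+f_{l,i}. \tag{10}$$

Here $d_{l,i}$ is the initial value $n/\|c_l\|^2$ plus the increments at own steps, and $f_{l,i}$ is the sum of the increments at foreign steps. We will compare $\Sigma_i^{-1}$ with

$$\Lambda_i=\operatorname{diag}(d_{1,i},\ldots,d_{K,i})+aa^T .$$

Let $D=\operatorname{diag}(p_1,\ldots,p_K)$. In probability, $X^TX/n\to D$, $X^Ty/n\to Da$, and $\|y\|^2/n\to1+a^TDa$. Hence $\Sigma_0\to(D^{-1}+aa^T)^{-1}$, and $\|\Sigma_0^{-1}-\Lambda_0\|\to0$ in probability.

Consider a step $i\ge1$ with $k=k_i\ne0$ and $\Sigma_{i-1}$ invertible. The entry $\xi_{i,k}=\langle c_k,w\rangle/\sqrt n$ is determined by $\mathcal F_{i-1}$, and so are $e_{k,i}$ and $d_{k,i}$. By Step 1,

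$$q_i=\frac{\xi_{i,k}}{\sqrt{e_{k,i-1}}}\,\hat x_k+\sqrt{\frac{e_{k,i}}{e_{k,i-1}}}\;\omega .$$

Here $\hat x_k$ is the normalized component of $x_k$ orthogonal to $q_0,\ldots,q_{i-1}$. Given $\mathcal F_{i-1}$, the vector $\omega$ is uniform on the unit sphere orthogonal to these vectors and to $x_k$. Therefore $\xi_i=\bar\xi_i+\zeta_i$, where

$$\bar\xi_i=\frac{\xi_{i,k}}{e_{k,i-1}}\,\Sigma_{i-1}\mathbf 1_k,\qquad \zeta_i=\sqrt{\frac{e_{k,i}}{e_{k,i-1}}}\;\frac{X^T\omega}{\sqrt n}, \tag{11}$$

and $\mathbf 1_k$ is the $k$th coordinate vector. If $k_i=0$, then $q_i$ is uniform on the unit sphere orthogonal to $q_0,\ldots,q_{i-1}$, and we put $\bar\xi_i=0$ and $\zeta_i=\xi_i$. In both cases, $\mathbb E[\|\zeta_i\|^2|\mathcal F_{i-1}]\le C/n$. If $\Sigma_{i-1}$ is singular, we put $\zeta_i=0$.

Let $\Sigma_i'=\Sigma_{i-1}-\bar\xi_i\bar\xi_i^T$. Provided that $\Sigma_{i-1}$ is invertible and all $d_{l,i}$ are finite, the Sherman–Morrison formula gives the exact identity

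$$(\Sigma_i')^{-1}=\Sigma_{i-1}^{-1}+\Lambda_i-\Lambda_{i-1}. \tag{12}$$

Indeed, for $k_i=k\ne0$, both increments equal $(1/e_{k,i}-1/e_{k,i-1})\mathbf 1_k\mathbf 1_k^T$. Moreover,

$$\|\Sigma_i-\Sigma_i'\|\le\Delta_i:=2\|\xi_i\|\|\zeta_i\|+\|\zeta_i\|^2.$$

We have $\sum_i\|\xi_i\|^2\le\sum_kP_k$ and $\mathbb E\sum_i\|\zeta_i\|^2\le Ct/n$. By the Cauchy–Schwarz inequality, $\sum_{i=1}^t\Delta_i\to0$ in probability.

We can therefore choose $\epsilon_n\to0$ so that, with probability tending to one,

$$\|y\|\le n,\qquad X^TX\succeq I,\qquad\|\Sigma_0^{-1}-\Lambda_0\|\le\epsilon_n \tag{13}$$

and $\sum_{i=1}^t\Delta_i\le\epsilon_n$. Let $G_i$ be the event that (13) holds, that $\sum_{s=1}^i\Delta_s\le\epsilon_n$, and that $d_{l,i}\le1/\bar u_l$ for all $l\in E$. These events decrease with $i$. Since $d_{l,0}\to1/p_l<1/\bar u_l$, we have $\Pr(G_0)\to1$.

We claim that on $G_i$, for large $n$,

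$$\|\Sigma_i^{-1}-\Lambda_i\|\le\epsilon_n+2B^2\sum_{s=1}^i\Delta_s. \tag{14}$$

Assume this for $i-1$. Since $\|\Lambda_i\|\le B-1$, equation (12) gives $\|(\Sigma_i')^{-1}\|\le B$. A perturbation of size $\Delta_i\le1/(2B)$ then changes the inverse by at most $2B^2\Delta_i$, which proves (14).

By the Schur complement formula,

$$\frac1{(\Lambda_i^{-1})_{l,l}}=d_{l,i}+S_l(1/d_{1,i},\ldots,1/d_{K,i}).$$

On $G_i$, the matrix $\Lambda_i$ lies in a fixed compact set of positive definite matrices. Also, $S_l$ is nonincreasing in each argument. Using (10) and (14), we obtain, on $G_i$ and for large $n$,

$$\Sigma_i\succeq I/B,\qquad f_{l,i}\le S_l(\bar u)+\eta\quad\text{for all }l\in E. \tag{15}$$

**Step 3.** *An upper bound on the law of the path:* By the *path* up to step $i$, we mean the codewords, the internal randomness, $\|y\|$, and the vectors $w_{l,s}$ for $s\le i$. It does not include $X$ or the $q_s$. Note that $e_{l,i}$, $d_{l,i}$, and $f_{l,i}$ are functions of the path.

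Define a reference measure $\Omega$ on paths as follows. The codewords and the internal randomness have their true law, and $\|y\|$ has Lebesgue measure. Own vectors are chosen by the rule of the receiver. At a step $s$ foreign for $l\in E$, the number $\tau_{l,s}=\langle c_l,w_{l,s}\rangle$ has Lebesgue measure on its range. Then $w_{l,s}$ is uniform among the unit vectors orthogonal to $V_{l,s-1}$ with this inner product. A foreign vector of user $0$ is uniform on the unit sphere orthogonal to $V_{0,s-1}$.

By Step 1, given the past and $q_s$, the true foreign vectors are independent and have exactly these uniform laws, with $\tau_{l,s}=\sqrt n\,\xi_{s,l}$. It therefore suffices to bound the densities of the scalars.

At step $0$, condition on the codewords and on $X$, with $X^TX\succeq I$. The Gaussian vector $X^Ty$ has density at most one. Given this vector, $\|y\|^2$ is a shifted $\chi^2_{n-K}$ variable, which also has density at most one. After a change of variables, $(\tau_{1,0},\ldots,\tau_{K,0},\|y\|)$ has density at most $2n^{K+1}$ on $\|y\|\le n$.

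At a step $s\ge1$ with $k=k_s\ne0$, consider the event $G_{s-1}\cap\{d_{k,s}\le1/\bar u_k\}$. It belongs to $\mathcal F_{s-1}$ and contains $G_s$. On this event, (12) gives $e_{k,s}\ge1/B$. By (11), the vector $(\tau_{l,s})_{l\ne k}$ is conditionally distributed as a constant plus

$$\sqrt{e_{k,s}/e_{k,s-1}}\;T^{1/2}\sqrt n\,\omega' .$$

Here $T\succeq I/B$ is the Schur complement of the $(k,k)$ entry of $\Sigma_{s-1}$, and $\omega'$ consists of $K-1$ coordinates of a uniform unit vector in dimension $n-s-1$. The density of $\sqrt n\,\omega'$ is bounded by a constant. Hence the conditional density of the scalars is at most $C$. If $k_s=0$, the same argument applies with $K$ coordinates and $T=\Sigma_{s-1}$.

Taking conditional expectations successively, we obtain, for every set $\mathcal A$ of paths up to step $i\le t$,

$$\Pr(G_i\cap\mathcal A)\le2n^{K+1}C^i\,\Omega(\mathcal A). \tag{16}$$

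**Step 4.** *Comparison with independent Gaussian observations:* For a deterministic array $\beta=(\beta_{l,s})$, $l\in E$, $0\le s\le i$, define a probability law $Q_\beta$ on paths. It differs from $\Omega$ in two respects. First, $\|y\|$ is uniform on $[0,n]$. Second, the foreign vector $w_{l,s}$ is the normalized projection of

$$\beta_{l,s}\,c_l+z_{l,s}$$

onto $V_{l,s-1}^\perp$, where the $z_{l,s}$ are independent standard Gaussian vectors. Under $Q_\beta$, everything the receiver sees can be generated from one observation of $c_l$ at SNR $\sum_s\beta_{l,s}^2$ and from randomness independent of $c_l$ and that observation.

Call a path *bounded* if $\|y\|\le n$ and $e_{l,i}\ge1/B$ for all $l\in E$. By (13) and (15), the path is bounded on $G_i$. We now assign an array $\beta$ to each bounded path.

At own steps, put $\beta_{l,s}=0$. At a foreign step, write

$$A=\sqrt{ne_{l,s-1}},\qquad A'=\sqrt{ne_{l,s}}=\sqrt{A^2-\tau_{l,s}^2},\qquad\varphi=\tau_{l,s}/A',\qquad N=n-s.$$

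Let $\beta_{l,s}$ be $\varphi\sqrt N/A$, rounded toward zero to a multiple of $n^{-1/2}$. Since $\varphi^2/A^2=1/A'^2-1/A^2$, we have $\beta_{l,s}^2\le1/e_{l,s}-1/e_{l,s-1}$. Consequently,

$$\sum_s\beta_{l,s}^2\le f_{l,i}\le B. \tag{17}$$

The array $\sqrt n\,\beta$ has at most $K(t+1)$ integer entries. By (17), their absolute values sum to $O(\sqrt{n(t+1)})=o(n)$. Thus only $\exp(o(n))$ arrays occur.

Fix a bounded path and its array $\beta$. Under $Q_\beta$, given the past, the variable $\varphi$ is distributed as $(\beta_{l,s}A+Z)/\chi$. Here $Z$ is standard normal, and $\chi$ is an independent chi variable with $N-1$ degrees of freedom. Its density at the value taken on our path is

$$\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\chi\exp\big(-(\varphi\chi-\beta_{l,s}A)^2/2\big)\Big].$$

We have $|\varphi|\le\sqrt{BP_l}$ and $|\varphi\sqrt N-\beta_{l,s}A|\le\sqrt{P_l}$. Also, $|\chi-\sqrt N|\le2$ with probability at least $1/2$ for large $N$. The density is therefore at least $\sqrt n/C$. Since $d\varphi/d\tau_{l,s}=A^2/A'^3\ge(nP_l)^{-1/2}$, the density of $\tau_{l,s}$ is at least $1/C$.

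It follows that $dQ_\beta/d\Omega\ge n^{-1}C^{-K(i+1)}$ at every bounded path whose array is $\beta$. Together with (16), this gives, uniformly in $i\le t$,

$$\Pr(G_i\cap\mathcal A)\le\exp(o(n))\,\max_\beta\,Q_\beta\big(\mathcal A\cap\{\text{the path is bounded and has array }\beta\}\big). \tag{18}$$

**Step 5.** *No own step escapes the trap:* Fix $i\ge1$ and $k\in E$. Consider the event

$$G_{i-1}\cap\{k_i=k,\ d_{k,i}>1/\bar u_k\}. \tag{19}$$

Let $\gamma$ be the least multiple of $\eta$ which is at least $f_{k,i-1}$. By (8) and (15), $\gamma+\eta\le\gamma_k$. Thus $\gamma$ has finitely many possible values, and we fix one of them. Since $v_k(\gamma+\eta)\ge u_k$, equations (4) and (10) give

$$\frac1{e_{k,i}}>\frac1{u_k}+3\eta+(\gamma-\eta)\ \ge\ \frac1{m_k(\gamma+\eta)}+\eta. \tag{20}$$

When $k_i=k$, the space $V_{k,i}$ is determined by what the receiver has seen up to step $i-1$. We can therefore apply (18) at step $i-1$ to the set of paths with $k_i=k$, $f_{k,i-1}\le\gamma$, and (20). By (17), only arrays with $\sum_s\beta_{k,s}^2\le\gamma$ contribute. Under each such $Q_\beta$, the space $V_{k,i}$ has dimension $o(n)$ and is generated from an observation of $c_k$ at SNR $\gamma$.

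By Lemma 2(c), with $\gamma'=\gamma+\eta$, the $Q_\beta$-probability of this set is exponentially small, uniformly in $i$ and $\beta$. Hence, the probability of (19) is exponentially small as well.

If $G_0$ holds and $G_t$ fails, then either $\sum_{i=1}^t\Delta_i>\epsilon_n$ or one of the $Kt$ events (19) occurs. Therefore $\Pr(G_t)\to1$. On $G_t$, we have $e_{j,t}\ge1/B$, which excludes (9). ∎

*Proof of Theorem 1:* For part (i), take a layered scheme whose rates are close to $R$. Give the layers independent Gaussian codebooks, with slightly reduced powers and rates. Replace a superposed codeword by zero if it violates the power constraint. For each layer in its list, a receiver applies $O_k^T$ to its residual signal, decodes the layer, applies $O_k$ to the result, and subtracts its contribution. This takes at most $2KL$ products. Gaussian codebooks are invariant in distribution under rotation, so the usual analysis of successive decoding [2] shows that the average error probability vanishes. Some deterministic codes therefore suffice.

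For the other parts, we prove the following statement.

$(*)$ *Suppose that, along infinitely many lengths, codes of rates $R$ and receivers with $o(n)$ products succeed jointly with probability bounded away from zero. Then $\big((R_k-g_{k,k}P_k/(2L))^+\big)_{k\in E}\in\mathcal R_L$ for every $L$.*

By Lemma 1, we may assume that the codes are regular. By Theorem 2, no receiver has a trap. Taking $U=\{k\}$ at receiver $k$ shows that $v_k(\gamma)=0$ for $\gamma>g_{k,k}$. In particular, $v_{k,L+1}=0$. If receiver $k$ is given all the rotations and the other messages, its output is equivalent to one observation of $c_k$ at SNR $g_{k,k}$. Lemma 2(b) then gives

$$R_k\le\frac12\int_0^{g_{k,k}}m_k(\gamma)\,d\gamma. \tag{21}$$

Run Algorithm I. The total power of user $k$ is $v_{k,1}\le P_k$, and the power left after its first $i-1$ layers are removed is $v_{k,i}$. When layer $i$ is appended to a list, the rate permitted by Definition 2 is

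$$\frac12\log\frac{1+S_{j,k}(u)\,v_{k,i}}{1+S_{j,k}(u)\,v_{k,i+1}}.$$

This expression is nondecreasing in $S_{j,k}(u)$, which is at least $ih_k$. It is therefore at least $\rho_{k,i}$.

When receiver $j$ stops, put $U=\{k:u_k>0\}$ and $\gamma_k=i_kh_k$. Every $k\in U$ has $i_k\le L$, and hence $S_{j,k}(u)<\gamma_k$. If $j\in U$, this would be a trap. Thus $u_j=0$. Any unlisted layers of user $j$ have zero power and zero rate, and can be appended. We have obtained an $L$-layer scheme.

It remains to compute its rates. Regrouping the terms of (7), and using $v_{k,L+1}=0$ and (4),

$$\sum_{i=1}^L\rho_{k,i}=\frac12\sum_{i=1}^L\log\frac{1+ih_kv_{k,i}}{1+(i-1)h_kv_{k,i}}\ \ge\ \frac{h_k}2\sum_{i=1}^Lm_k(ih_k).$$

Since $m_k$ is nonincreasing and at most $P_k$, the right-hand side is at least $R_k-h_kP_k/2$ by (21). This proves $(*)$.

If part (ii) failed, there would be increasing lengths $n_1,n_2,\ldots$ and schemes with at most $n_i/i$ products per receiver which succeed with probability at least $\epsilon$. Letting $L\to\infty$ in $(*)$ would give $R\in\mathcal R$, a contradiction. Part (iii) follows by applying $(*)$ to the schemes of part (i), letting $\epsilon\to0$, and using the compactness of $\mathcal R_L$. ∎

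### A. Special Case: Capacity-Achieving Codes

Let all users have the rate $R>0$, and put $\gamma_k^0=(e^{2R}-1)/P_k$. We call code $k$ *capacity-achieving* if it is decodable from $r_\gamma$ with vanishing error probability for every $\gamma>\gamma_k^0$. In the present normalization, the max-min rate of [1] is

$$r^*=\min_{j\in E}\ \min_{k:\ g_{j,k}P_k\ge g_{j,j}P_j}\ \frac12\log\left(1+\frac{g_{j,k}P_k}{1+\sum_{l\ne k:\ g_{j,l}P_l\le g_{j,k}P_k}g_{j,l}P_l}\right). \tag{22}$$

**Corollary 1** *Let the users employ any capacity-achieving codes of rate $R$, with independent Haar rotations. If $R<r^*$, decoding in decreasing order of received power has vanishing error probability and uses at most $2K$ products per receiver. If $R>r^*$, then for any receivers with $o(n)$ products, the probability that all of them decode correctly tends to zero.*

*Proof:* Let $R<r^*$, and consider a stage at which user $k$ is decoded and the earlier users are correctly removed. After division by $\sqrt{g_{j,k}}$, the remaining interference plus noise is rotation invariant and independent of $(c_k,O_k)$. For some $\gamma'>\gamma>\gamma_k^0$, its squared norm is at most $n/\gamma'$ with probability tending to one. Nearest-neighbor decision regions are convex, so shortening the noise in a fixed direction cannot create an error. The error probability is thus at most that of the Gaussian channel at SNR $\gamma$, plus $o(1)$.

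Let $R>r^*$, and suppose that the joint success probability does not tend to zero. For each $k$, add an auxiliary single-user experiment with the same message, whose SNR decreases to $\gamma_k^0$ so slowly that its error probability vanishes. Apply Lemma 1 to the event that the receivers and these experiments all succeed. Lemma 2(b) and the continuity of $\Phi_k$ give

$$R\le\frac12\int_0^{\gamma_k^0}\frac{v_k(\gamma)}{1+\gamma v_k(\gamma)}\,d\gamma\le\frac12\log(1+\gamma_k^0P_k)=R.$$

Since $v_k$ is nonincreasing and at most $P_k$, it equals $P_k$ on $[0,\gamma_k^0)$.

Let $(j,k)$ attain the minimum in (22), and put $U=\{l:g_{j,l}P_l\le g_{j,k}P_k\}$. This set contains $j$. Put $u_l=P_l$ on $U$ and $u_l=0$ elsewhere. Every $l\in U$ satisfies

$$P_lS_{j,l}(u)\le P_kS_{j,k}(u)=e^{2r^*}-1<P_l\gamma_l^0 .$$

Any choice of $\gamma_l\in(S_{j,l}(u),\gamma_l^0)$ is then a trap, which contradicts Theorem 2. ∎

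### B. Special Case: Very Strong Interference

For two users, very strong interference can be cancelled successively and causes no loss [21]. With more users, it can cause a large loss for all codes and all receivers with $o(n)$ products. Let $K\ge3$ and $P_k=P\ge1$. Let $g_{k,k}=1$ for all $k$, let $g_{K,k}=g\ge(1+P)^K$ for $k<K$, and let all other gains be zero.

**Corollary 2** *The max-min Shannon capacity of this channel is $\frac12\log(1+P)$, and independently Haar-rotated codes achieve it with $Kn$ products. With any such codes and $o(n)$ products, the max-min rate is at most*

$$\frac{1+\log((K-1)P)}{2(K-1)}. \tag{23}$$

*Proof:* No user can exceed $\frac12\log(1+P)$. For $1\le s\le K-1$, we have $(1+P)^s\le1+sgP/(1+P)$. With Gaussian codebooks of any smaller common rate, receiver $K$ can therefore read the rotations, decode the $K-1$ interferers jointly while treating its own signal as noise, and then decode its own message. This proves the first claim.

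By Theorem 1, it suffices to prove (23) for layered schemes. A layer of a user $k<K$ with power $\pi$ has rate at most $\frac12\log(1+\pi)$, since it is decoded at receiver $k$. Extend the list of receiver $K$ for as long as some further layer is decodable.

**Case 1.** *Some layer remains unlisted:* Let $\pi$ be its power, and let $W$ be the total unlisted power. Since this layer is not decodable, $g\pi/(1+g(W-\pi))<\pi$, and hence $1+gW>g$. All layers of user $K$ are decoded in the presence of this interference. Therefore,

$$R_K\le\frac12\log\Big(1+\frac Pg\Big)\le\frac1{2(K-1)}.$$

**Case 2.** *Every layer is listed:* Consider an interfering layer of power $\pi$, followed in the list by interfering layers of total power $W$. Its rate is at most

$$\frac12\log\Big(1+\frac{\pi}{\max(1,W)}\Big)\le\frac12\int_W^{W+\pi}\frac{ds}{\max(1,s)}.$$

These intervals have disjoint interiors and lie in $[0,(K-1)P]$. Hence $\sum_{k<K}R_k\le\frac12\big(1+\log((K-1)P)\big)$.

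In both cases, the minimum rate is at most (23). ∎

As $P\to\infty$, the ratio of the Shannon limit to (23) tends to $K-1$.
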